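\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tU}{\widetilde U}

\begin{document}
\title{The $1/K$ Barrier in Bilevel Network Utility Maximization:\\ A Tight Lower Bound for Distributed Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilevel network utility maximization tunes surrogate utilities from user feedback. The distributed method of Ji and Ying drives the squared projected hypergradient down at rate $1/K$. We ask whether any distributed method is faster, and prove that none is if the guarantee must be independent of the network size. On bounded-degree networks with $n$ users, every randomized algorithm with $K\le c\log n$ rounds can be forced to leave a squared projected hypergradient of $\Omega(1/K)$ per user. This holds with unlimited messages and computation, when each user knows its own utility, and when all true utilities are increasing and strongly concave. Both the rate and the range of $K$ are tight. On a class containing the hard instances, we obtain $O(1/K)$ with constants free of $n$, and also $O(\log n/K^2)$. For anonymous algorithms the barrier persists up to $K=cn$, and in that range no algorithm beats $1/K^3$.
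\end{abstract}

\section{Introduction}
Network utility maximization (NUM) assigns rates by maximizing the sum of the users' utilities, and users can solve it by exchanging information over shared links~\cite{kelly}. For utilities with no known closed form, Ji and Ying~\cite{jiying} proposed to run a standard NUM solver on parameterized surrogates, such as the $\alpha$-fair utilities~\cite{mo}, and to tune the parameters from feedback. Their algorithm, DBiNUM, is distributed. Their Theorem~1 bounds its average squared projected hypergradient over $K$ iterations by $O(1/K)$ plus a lower-level error, with constants that grow polynomially in the number $n$ of users.

One might expect this rate to be loose. Each user controls a single scalar, the total utility is a sum of univariate functions, and a user could learn its own function and describe it to its neighbors. This leads to the following question:

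\emph{Can any distributed algorithm improve on the rate $1/K$ in a large network?}

The lower bounds we know of do not decide this. Carmon et al.~\cite{carmon} proved that $1/K$ is optimal for smooth nonconvex functions given by an oracle, and there are recent oracle lower bounds for stochastic bilevel problems~\cite{gu,pan}. Sun and Hong~\cite{sun} proved a communication lower bound for nonconvex consensus optimization, for algorithms that combine gradients linearly. These arguments use high-dimensional functions that can only be explored gradually. They do not apply when every agent holds a univariate function and may transmit all of it.

The closest work is that of Balliu et al.~\cite{balliu} on discrete potential problems in the LOCAL model~\cite{linial}, where messages are unrestricted. They find local optima in polylogarithmically many rounds on bounded-degree graphs, and prove that locally optimal cuts need $\Omega(\min\{\Delta,\sqrt n\})$ rounds at maximum degree $\Delta$. For bounded degree, the best randomized lower bound they record is $\Omega(\log\log n)$. These results do not determine a stationarity rate.

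We measure error by the squared projected hypergradient per user and count communication rounds. Our contributions are as follows.
\begin{itemize}
\item We prove an $\Omega(1/K)$ lower bound for all randomized algorithms with $K\le c\log n$ rounds. The instances have $\alpha$-fair surrogates, quadratic link costs, at most four users per link, and increasing, strongly concave true utilities. All their smoothness and conditioning constants are absolute.
\item We show that neither the rate nor the range can be improved. On well-conditioned bounded-degree networks, a single-loop form of DBiNUM has error $O(1/K)$ uniformly in $n$, and a randomized warm start gives $O(\log n/K^2)$. Thus the smallest networks that force the rate $1/K$ have $2^{\Theta(K)}$ users.
\item We show that $O(K)$ users suffice to force $\Omega(1/K)$ on anonymous algorithms, and $\Omega(1/K^3)$ on all algorithms.
\end{itemize}

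\section{Problem Formulation}
\subsection{The Bilevel NUM Problem}
There are $n\ge2$ users, and user $r$ sends at rate $x_r$ over a set $\mathcal L_r$ of links. It has a true utility $\tU_r$ and a concave surrogate $U_r(\cdot\,;\alpha_r)$, where $\alpha_r$ lies in a compact interval $\A_r$. Link $l$ has a convex cost $B_l$. With $\A=\prod_r\A_r$ and $0<\epsilon\le1$, the problem of~\cite{jiying} is
\begin{align*}
&\max_{\alpha\in\A}\ \Psi(\alpha)=\sum_r\tU_r(x_r^*(\alpha)),\qquad x^*(\alpha)=\arg\max_{x>0}\Phi(x;\alpha),\\
&\Phi(x;\alpha)=\sum_r\Big(U_r(x_r;\alpha_r)-\frac{\epsilon x_r^2}{2}\Big)-\sum_lB_l\Big(\sum_{r:\,l\in\mathcal L_r}x_r\Big).
\end{align*}
Write $H=-\nabla_x^2\Phi$, $D=\operatorname{diag}(\partial_\alpha\partial_xU_r)$ and $\nabla\tU(x)=(\tU_r'(x_r))_r$. Differentiating $\nabla_x\Phi(x^*;\alpha)=0$ gives, as in~\cite[Proposition~1]{jiying},
\begin{equation}\label{eq:hyper}
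\frac{\partial x^*}{\partial\alpha}=H^{-1}D,\qquad \nabla\Psi(\alpha)=Dw^*(\alpha),\qquad w^*(\alpha)=H^{-1}\nabla\tU(x^*),
\end{equation}
where $H$ and $D$ are evaluated at $(x^*(\alpha);\alpha)$. Stationarity is measured by
\[
G(\alpha)=\Proj_\A\{\alpha+\nabla\Psi(\alpha)\}-\alpha,
\]
where $\Proj$ denotes projection. Ji and Ying use $G_\beta(\alpha)=\beta^{-1}(\Proj_\A\{\alpha+\beta\nabla\Psi(\alpha)\}-\alpha)$. Since $\A$ is a box, $\|G\|\le\|G_\beta\|\le\|G\|/\beta$ for $\beta\le1$. Our lower bounds therefore hold for all these measures. Unmarked norms are Euclidean.

\subsection{Distributed Algorithms}
Two users are \emph{neighbors} if they share a link. In each round of a \emph{$K$-round algorithm}, every user may query its own $\tU_r'$ at one rate, send arbitrary messages to its neighbors, and compute without limit. Finally user $r$ outputs $\widehat\alpha_r\in\A_r$. Rounds spent on the lower level count towards $K$. Everything except the true utilities is public, and both private and shared randomness are allowed.

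For the lower bounds we also give each user its entire function $\tU_r$ at the start. Once the random bits are fixed, $\widehat\alpha_r$ depends only on the true utilities within distance $K$ of $r$.

An algorithm is \emph{anonymous} if it uses no identifiers and no private randomness. Precisely, all users run one deterministic program, started from their own data and a shared random seed. In each round, user $r$ receives the multiset, over $l\in\mathcal L_r$, of the pairs consisting of $B_l$ and the multiset of states of the users on $l$. DBiNUM with common initial values and a primal gradient solver is anonymous.

\section{Construction and Main Results}
\subsection{Challenges in Hiding a Solution over Networks}
The zero-chains of Carmon et al.~\cite{carmon} have a large gradient until their coordinates have been activated one after another. Placing such a chain along a path does not suffice, because users who know its form can all activate at once. The usual remedy is a secret rotation, which would destroy the bounded degree.

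We instead replace each coordinate by a layer of $m$ variables with secret signs. An expander ties the layer together, so that it acts as one coordinate: the correlation of the variables with the secret. Only the first layer is told the signs. The other layers see parities of two or three signs, which locally reveal no single sign. Hence the last layer stays inactive, and some layer has a large gradient. The picture of a front moving away from a seeded boundary comes from spatially coupled codes~\cite{kudekar}. The use of high girth to limit local information goes back to Linial~\cite{linial}.

A second difficulty is that the true utility is separable, while the chain needs interactions. We create them with additional users whose parameters are always pushed to an endpoint. The rate of such a user then measures the total rate of the others on its link.

\subsection{Proposed Hard Objective}
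\begin{definition}
A \emph{pattern} is a set of $m$ sites with permutations $a,b$ and at most twelve permutations $\pi_k$, such that $i,a(i),b(i)$ are distinct and $\pi_k(i)\ne i$ for all $i,k$, and
\begin{equation}\label{eq:gap}
E(u):=\sum_{i,k}(u_i-u_{\pi_k(i)})^2\ge\|u\|^2\qquad\text{whenever }\sum_iu_i=0.
\end{equation}
Distances between sites are taken in the graph joining $i$ to $a(i)$, $b(i)$ and each $\pi_k(i)$.
\end{definition}
Let $y\in[-5,5]^{T\times m}$ have layers $y_1,\dots,y_T$, and put $y_{T+1}=0$. Define
\begin{align*}
Q(y)&=\sum_iy_{1,i}+\sum_{j=1}^T\sum_i(y_{j,i}+y_{j+1,i})\,y_{j,a(i)}\,y_{j,b(i)},\\
M(y)&=Q(y)-31\sum_{j=1}^TE(y_j)-4000\sum_{j,i}(|y_{j,i}|-1)_+^2 .
\end{align*}
For a secret $s\in\{\pm1\}^m$, the hard objective is
\begin{equation}\label{eq:F}
F_s(z)=M(y),\qquad y_{j,i}=s_iz_{j,i}.
\end{equation}
As functions of $z$, the summands with index $(j,i)$ depend on $s$ only through the \emph{parities}
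\[
\sigma_i=\big(s_is_{a(i)}s_{b(i)},\ (s_is_{\pi_k(i)})_k\big),
\]
except that the linear term in layer $1$ also depends on $s_i$.

\subsection{Main Results}
We work with networks whose degree and conditioning do not deteriorate with $n$.
\begin{assumption}\label{as:reg}
There are a constant $\Gamma\ge1$ and a known compact interval $I\subset(0,\infty)$ of length at most $\Gamma$ such that, for all $\alpha\in\A$ and $x\in I^n$:
\begin{itemize}
\item each route has at most $\Gamma$ links, each link has at most $\Gamma$ users, and $x^*(\alpha)\in I^n$;
\item $\tU_r'$, $\partial_x^2U_r$, $\partial_\alpha\partial_xU_r$ and $B_l''$ are bounded by $\Gamma$ and are $\Gamma$-Lipschitz on this domain;
\item $H_{rr}-\sum_{u\ne r}|H_{ru}|\ge1/\Gamma$ for every $r$.
\end{itemize}
\end{assumption}
We call an instance \emph{standard} if it satisfies Assumption~\ref{as:reg} with $I=[7/4,17/4]$ and a sufficiently large absolute constant $\Gamma$, and has
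\begin{equation}\label{eq:standard}
U_r(x;\alpha)=\frac{x^{1-\alpha}}{1-\alpha},\qquad\A_r=[2,5],\qquad\epsilon=\frac1{64},\qquad B_l(y)=\frac{\mu y^2}2
\end{equation}
for an absolute constant $\mu>0$. We further require at most four users per link, and that every $\tU_r$ be increasing and $1$-strongly concave on $I$. With $\tU_r$ extended linearly outside $I$, these instances satisfy Assumptions~1 and~2 of~\cite{jiying}.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that the following holds whenever $1\le K\le c\log n$. For every $K$-round algorithm there is a standard instance with $n$ users on which, with probability at least $1-4^{-K}$,
\[
\frac1n\|G(\widehat\alpha)\|^2\ge\frac cK .
\]
\end{theorem}
Since $\max\Psi-\min\Psi\le\Gamma^2n$, the theorem also says that $\|G(\widehat\alpha)\|^2$ is at least a constant times the initial optimality gap divided by $K$. The next theorem shows that it is tight in both respects.

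\begin{theorem}\label{th:upper}
Under Assumption~\ref{as:reg} there is a constant $C$, depending only on $\Gamma$, such that for all $n\ge2$ and $K\ge1$:
\begin{itemize}
\item[(a)] an anonymous $K$-round algorithm achieves $\frac1n\E\|G(\widehat\alpha)\|^2\le C/K$;
\item[(b)] a $K$-round algorithm achieves $\frac1n\E\|G(\widehat\alpha)\|^2\le C\log n/K^2$.
\end{itemize}
\end{theorem}
Together, the theorems show that $\Theta(\delta^{-2})$ rounds are necessary and sufficient to guarantee $\frac1n\E\|G\|^2\le\delta^2$ on standard instances of every size. By (b), an error of order $1/K$ can be forced only if $\log n=\Omega(K)$.

\section{Proof of the Main Result}\label{sec:proof}
We derive Theorem~\ref{th:lower} from four propositions, which are proved in the appendix. The positive constants $c,C$ may change from line to line. They never depend on $n,m,T$ or $K$.

The first proposition gives estimates free of $n$. Put $\eta=1/(3\Gamma^2)$, $\theta=1-\eta/\Gamma$, and
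\[
X_\alpha(x)=\Proj_{I^n}\{x+\eta\nabla_x\Phi(x;\alpha)\},\qquad W_\alpha(x,w)=w-\eta\big(H(x;\alpha)w-\nabla\tU(x)\big).
\]
Each map can be evaluated anonymously in one round.
\begin{proposition}\label{pr:basic}
Suppose Assumption~\ref{as:reg} holds. The maps $X_\alpha$ and $W_\alpha(x,\cdot)$ are $\theta$-contractions in $\ell_1$, $\ell_2$ and $\ell_\infty$, and $\|w^*(\alpha)\|_\infty\le\Gamma^2$. If $\|w\|_\infty\le\Gamma^2$, then $W_\alpha(x,w)$ and $D(x;\alpha)w$ are $C$-Lipschitz in $(x,\alpha)$. The maps $x^*$, $w^*$ and $\nabla\Psi$ are $C$-Lipschitz. Here $C$ depends only on $\Gamma$.
\end{proposition}

The second proposition realizes a general interacting objective as a NUM instance. Call $F$ \emph{$d$-admissible} if
\[
F(z)=\sum_eh_e\Big(\sum_{v\in S_e}z_v\Big)-\|z\|^2,\qquad z\in[-5,5]^\V,
\]
and the following conditions hold. Each $S_e$ has between one and three elements, and each $v$ lies in $S_e$ for $d_v$ indices $e$, where $1\le d_v\le d$. On $[-5|S_e|,5|S_e|]$, the derivative $h_e'$ is bounded by $d$ and is $d$-Lipschitz. Finally, the gradient points inward near the boundary:
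\begin{equation}\label{eq:inward}
z_v\,\partial_vF(z)\le0\qquad\text{whenever }|z_v|\ge7/2.
\end{equation}
\begin{proposition}\label{pr:embed}
Fix an absolute constant $d$. For each $d$-admissible $F$ there is a standard instance with a \emph{main} user for each $v$, a \emph{side} user for each $e$, and for each $e$ one link carrying $\{e\}\cup S_e$. The utility of $v$ depends only on $d_v$, and that of $e$ only on $h_e$ and $|S_e|$. With $z_v(\alpha)=4(x_v^*(\alpha)-3)$,
\[
\|\nabla F(z(\alpha))\|\le C\|G(\alpha)\|\qquad\text{for all }\alpha\in\A.
\]
\end{proposition}

The third proposition says that $F_s$ has a large gradient until its last layer correlates with the secret. We write $\nabla_j$ for the gradient with respect to layer $j$.
\begin{proposition}\label{pr:chain}
For every pattern, $F_s$ is $d$-admissible for an absolute constant $d$. Its terms can be grouped by \emph{anchors} $(j,i)$ as follows.
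\begin{itemize}
\item The sets $S_e$ anchored at $(j,i)$ are chosen from $(j,i)$, $(j+1,i)$, $(j,a(i))$, $(j,b(i))$ and the $(j,\pi_k(i))$, by a rule independent of $i$ and $s$.
\item Their functions $h_e$ depend on $i$ and $s$ only through $\sigma_i$ and, if $j=1$, through $s_i$.
\end{itemize}
If $|\frac1m\sum_is_iz_{T,i}|<1$, then $\|\nabla_jF_s(z)\|^2\ge cm$ for some $j$.
\end{proposition}

The fourth proposition says that nearby parities cannot produce such a correlation.
\begin{proposition}\label{pr:hide}
For every sufficiently large $N$ there is a pattern with $N/2\le m\le N$ and the following property. Let $\rho\ge0$ be an integer with $6\rho+10\le\log_{13}m$, and let $s$ be uniformly random. For each $i$, let $\zeta_i\in[-5,5]$ be a function of the parities $\sigma_{i'}$ with $\operatorname{dist}(i,i')\le\rho$. Then
\[
\Pr\Big[\Big|\frac1m\sum_is_i\zeta_i\Big|\ge\frac12\Big]\le13^{-\rho}.
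\]
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lower}}]
The exact rates $x^*(\widehat\alpha)$ depend on all outputs, so we first approximate them locally. Fix an integer $t_0$ with $5\theta^{t_0}\le1/2$. After the algorithm ends, apply $X_{\widehat\alpha}$ exactly $t_0$ times to $(3,\dots,3)$. Call the result $\widehat x$, and put $\widehat z_v=4(\widehat x_v-3)$. Then $\widehat z$ is computed in $K'=K+t_0$ rounds, and Proposition~\ref{pr:basic} gives
\begin{equation}\label{eq:zhat}
\|\widehat z\|_\infty\le5,\qquad\|\widehat z-z(\widehat\alpha)\|_\infty\le1/2.
\end{equation}

Set $T=K'+2$ and $\rho=2K'$. The instance that Proposition~\ref{pr:embed} builds from $F_s$ has at most $C_0Tm$ users for an absolute $C_0$. Take the pattern of Proposition~\ref{pr:hide} with $N=n/(C_0T)$. If $1\le K\le c\log n$ with $c$ small enough, then $N$ is large and $6\rho+10\le\log_{13}m$. Add users with private links and utility $100x-x^2$ until there are exactly $n$. This cannot decrease $\|G\|$. The public data do not depend on $s$.

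Give each side user the layer and site of its anchor. Neighbors then differ by at most one in layer, and their sites are at distance at most two. Hence every user within distance $K'$ of the main user $(T,i)$ has layer at least $2$ and a site within distance $\rho$ of $i$. For fixed random bits, $\widehat z_{T,i}$ is therefore a function of the parities within distance $\rho$ of $i$.

By Proposition~\ref{pr:hide} and averaging, there is a fixed $s$ for which $|\frac1m\sum_is_i\widehat z_{T,i}|<1/2$ with probability at least $1-13^{-\rho}\ge1-4^{-K}$. On this event, \eqref{eq:zhat} gives $|\frac1m\sum_is_iz_{T,i}(\widehat\alpha)|<1$. Propositions~\ref{pr:chain} and~\ref{pr:embed} then give $\|G(\widehat\alpha)\|^2\ge cm$. Since $m\ge n/(2C_0T)$ and $T\le(t_0+3)K$, the theorem follows.
\end{proof}
Because $(K+1)13^{-\rho}\le4^{-K}$, a union bound taken before fixing $s$ gives the same conclusion simultaneously for the iterates held after rounds $0,\dots,K$. It therefore covers the best iterate, and the average over iterates used in~\cite{jiying}.

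\section{Case Study of Small Networks}
The instances of Theorem~\ref{th:lower} are exponentially large in $K$. We now consider networks of linear size.
\begin{theorem}\label{th:small}
There is an absolute constant $c>0$ such that, whenever $1\le K\le cn$:
\begin{itemize}
\item[(a)] there is a standard instance with $n$ users on which every anonymous $K$-round algorithm has $\frac1n\|G(\widehat\alpha)\|^2\ge c/K$;
\item[(b)] for every $K$-round algorithm there is a standard instance with $n$ users on which $\frac1n\E\|G(\widehat\alpha)\|^2\ge c/K^3$.
\end{itemize}
\end{theorem}
Part (a) matches Theorem~\ref{th:upper}(a) throughout this range. In particular, adding momentum, second-order steps or memory to DBiNUM cannot improve its worst-case rate while it remains anonymous. The proof replaces high girth by symmetry, in the manner of Angluin~\cite{angluin}. Part (b), like the layered example of~\cite{balliu}, forces one bit to cross a long path.

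\section{Discussion on User Feedback and the Lower Level}
The lower bounds reveal each utility to its owner in full. They therefore cover gradient feedback, value feedback, and the one-point and two-point estimators of~\cite{jiying}.

Nonconcavity of the true utilities is not the obstacle either. On our instances, the single-level problem obtained by putting $\tU_r$ in place of $U_r$ in $\Phi$ is well conditioned on $I^n$, and projected gradient ascent solves it at a linear rate. The bilevel problem is different because it optimizes over the nonconvex set of rates that the surrogates can produce.

DBiNUM solves the lower level to an accuracy $\delta_\Phi$ in each outer iteration. By Proposition~\ref{pr:basic}, $t=O(\log(1/\delta_\Phi))$ rounds per iteration suffice. For a method with $K$ such iterations, our bound reads $\Omega(1/(Kt))$. This holds when $Kt\le c\log n$, or when $Kt\le cn$ if the method is anonymous. Theorem~\ref{th:upper}(a) uses $t=1$.

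\section{Discussion on Discrete Potential Problems}
Restrict each $z_v$ to a grid in $[-5,5]$ that contains both endpoints and has a small constant spacing $\delta$. Ask for a labeling at which no single change increases $F_s$. Join variables that occur in a common term, and give each node the terms anchored at it as input. This is a local potential problem in the sense of~\cite{balliu}, with bounded degree and finite alphabets.

By smoothness and \eqref{eq:inward}, every solution has $\|\nabla F_s\|_\infty\le C\delta$. For small $\delta$, Proposition~\ref{pr:chain} then forces $|\frac1m\sum_is_iz_{T,i}|\ge1$. By the locality argument of Section~\ref{sec:proof}, achieving this with high probability takes $\Omega(\log n)$ randomized rounds. Thus not every such problem can be solved in $\mathrm{poly}(\log\log n)$ randomized rounds, a possibility raised in~\cite{balliu}.

\section{Conclusion and Future Work}
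The rate $1/K$ of Ji and Ying is the best size-independent rate for distributed bilevel NUM, even with strongly concave utilities. It can be beaten once $K$ is much larger than $\log n$, but anonymous algorithms cannot beat it while $K\le cn$. For general algorithms with $\log n\ll K\le cn$, our bounds leave a gap between $K^{-3}$ and $\log n/K^2$. Our constants are far from practical values, and we have not determined the optimal dependence on $\Gamma$.

\appendix
\section*{Appendix}
\section{Proof of Proposition~\ref{pr:basic}}
We have $H_{rr}\le\Gamma+1+\Gamma^2\le1/\eta$. By diagonal dominance, each row of the symmetric matrix $\mathrm{Id}-\eta H$ has absolute sum at most $\theta$. Its operator norm in $\ell_1$, $\ell_2$ and $\ell_\infty$ is therefore at most $\theta$. Coordinatewise projection is nonexpansive in these norms, so both maps are contractions. The series $H^{-1}=\eta\sum_{k\ge0}(\mathrm{Id}-\eta H)^k$ gives $\|H^{-1}\|_\infty\le\Gamma$, and hence $\|w^*\|_\infty\le\Gamma^2$.

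Fix $w$ with $\|w\|_\infty\le\Gamma^2$. Each coordinate of $X_\alpha(x)$, $W_\alpha(x,w)$ and $D(x;\alpha)w$ is a $C$-Lipschitz function of at most $C$ coordinates of $(x,\alpha)$. Each input coordinate affects at most $C$ outputs. Summing squares shows that the three maps are $C$-Lipschitz.

Since $x^*(\alpha)$ is the fixed point of $X_\alpha$,
\[
\|x^*(\alpha)-x^*(\alpha')\|\le\theta\|x^*(\alpha)-x^*(\alpha')\|+C\|\alpha-\alpha'\|.
\]
So $x^*$ is $C$-Lipschitz. The same argument applies to $w^*(\alpha)$, the fixed point of $W_\alpha(x^*(\alpha),\cdot)$. The claim for $\nabla\Psi$ follows from \eqref{eq:hyper}.\qed

\section{Proof of Proposition~\ref{pr:embed}}
Use \eqref{eq:standard} with $\mu=10^{-6}/d$, and put $\kappa=10^4d/\mu$. Extend each $h_e$ linearly to a $C^1$ function on $\mathbb R$, so that $|h_e'|\le d$ everywhere and $|h_e''|\le d$ almost everywhere. For $x\in I$ define
\[
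\xi(x)=\frac{x^{-2}-\epsilon x}{\mu}-x,
\]
\[
\tU_e(x)=h_e\big(4\xi(x)-12|S_e|\big)-\kappa\xi(x),\qquad\tU_v(x)=\kappa d_vx-16(x-3)^2 .
\]

\paragraph{Range of the rates.}
The function $\Phi$ is strongly concave and tends to $-\infty$ at the boundary of the orthant and at infinity. Its maximizer satisfies $x_r^{-\alpha_r}-\epsilon x_r=p_r$, where $p_r>0$ is $\mu$ times the sum of the loads on the links of $r$. Thus $x_r^*\le64^{1/(1+\alpha_r)}\le4$, and consequently $p_r\le16d\mu$. The function $x^{-\alpha_r}-\epsilon x$ has slope at most $-\epsilon$, and $p_r/\epsilon\le1/8$. Therefore
\[
64^{1/(1+\alpha_r)}-1/8\le x_r^*(\alpha)\le64^{1/(1+\alpha_r)} .
\]
In particular $x^*(\alpha)\in I^n$, and
\begin{equation}\label{eq:ends}
\alpha_v=2\ \Rightarrow\ z_v(\alpha)\ge7/2,\qquad\qquad\alpha_v=5\ \Rightarrow\ z_v(\alpha)\le-4 .
\end{equation}

\paragraph{The instance is standard.}
On $I$ we have $\epsilon/\mu\le-\xi'\le1/\mu$ and $\xi''=6/(\mu x^4)\ge1/(55\mu)$. Since $\kappa\ge8d$,
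\begin{align*}
\tU_e'&=(\kappa-4h_e')(-\xi')\in\Big[\frac{\kappa\epsilon}{2\mu},\frac{2\kappa}\mu\Big],\\
\tU_e''&=16h_e''(\xi')^2-(\kappa-4h_e')\xi''\le\frac{16d}{\mu^2}-\frac{\kappa}{110\mu}\le-1\quad\text{a.e.}
\end{align*}
Also $\tU_v'\in[1,2\kappa/\mu]$ and $\tU_v''=-32$. All these derivatives are bounded in terms of $d$.

Let $R$ be the link-user incidence matrix. Then
\[
H=\operatorname{diag}(\epsilon+\alpha_rx_r^{-\alpha_r-1})+\mu R^\top R .
\]
The diagonal entries of the first matrix lie in $[\epsilon,1]$. Each row of $R^\top R$ sums to at most $4d$, and the row of a side user to at most $4$. So $H$ is diagonally dominant with margin $\epsilon/2$, and Assumption~\ref{as:reg} holds with $\Gamma$ depending only on $d$. It also follows that $\|H^{-1}\|_\infty\le2/\epsilon$ and $H\preceq2\,\mathrm{Id}$. Finally, $D_{rr}=-x_r^{-\alpha_r}\ln x_r\in[-1,-10^{-4}]$.

\paragraph{Side users move to the endpoint $2$.}
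The bounds above give $\|w^*\|_\infty\le4\kappa/(\epsilon\mu)$. Row $e$ of $Hw^*=\nabla\tU$ then yields
\[
(\epsilon+\alpha_ex_e^{-\alpha_e-1})\,w_e^*\ge\frac{\kappa\epsilon}{2\mu}-\frac{16\kappa}{\epsilon}\ge\kappa .
\]
Hence $w_e^*\ge\kappa$ and $\partial_e\Psi\le-10^{-4}\kappa\le-3$ everywhere. For every $\alpha\in\A$, the point $\alpha^+=\alpha+G(\alpha)$ therefore lies on the face of $\A$ where all side parameters equal $2$.

On this face, the optimality condition of user $e$ reads $\xi(x_e^*)=\sum_{v\in S_e}x_v^*$. The terms containing $\kappa$ cancel in $\Psi$, leaving $\Psi(\alpha)=F(z(\alpha))$. Differentiating along the face with \eqref{eq:hyper} gives
\begin{equation}\label{eq:face}
\nabla_\V\Psi=4D_{\V\V}(H^{-1})_{\V\V}\nabla F .
\end{equation}

\paragraph{Comparison of the gradients.}
Put $\nu=\nabla\Psi(\alpha)-G(\alpha)$. By the definition of the projection, $\nu_r>0$ only if $\alpha_r^+=5$, and $\nu_r<0$ only if $\alpha_r^+=2$. By Proposition~\ref{pr:basic}, $\nabla\Psi(\alpha^+)=\nu+g$ with $\|g\|\le C\|G(\alpha)\|$.

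Let $f=\nabla F(z(\alpha^+))$, and evaluate $D$ and $H$ at $\alpha^+$. From \eqref{eq:ends}, \eqref{eq:inward} and $D_{vv}<0$ we get $f_v\nu_v/D_{vv}\le0$ for each main user $v$. Using \eqref{eq:face},
\[
2\|f\|^2\le4\langle f,(H^{-1})_{\V\V}f\rangle=\sum_v\frac{f_v(\nu_v+g_v)}{D_{vv}}\le10^4\|f\|\|g\| .
\]
Thus $\|f\|\le C\|G(\alpha)\|$. Both $\nabla F$ and $z(\cdot)$ are $C$-Lipschitz, and $\|\alpha^+-\alpha\|=\|G(\alpha)\|$. The same bound therefore holds for $\nabla F(z(\alpha))$, with a larger $C$.\qed

\section{Proof of Proposition~\ref{pr:chain}}
\paragraph{Admissibility.}
Apply the identities
\begin{align*}
6uvw&=(u+v+w)^3-(u+v)^3-(u+w)^3-(v+w)^3+u^3+v^3+w^3,\\
(u-\tau v)^2&=(1+\tau)(u^2+v^2)-\tau(u+v)^2\qquad(\tau=\pm1)
\end{align*}
to the cubic and quadratic summands of $F_s$ with index $(j,i)$, keeping terms whose coefficient is zero. The other summands with this index are already univariate. Add one term $z_{j,i}^2$ to offset $-\|z\|^2$, and anchor all these terms at $(j,i)$. This gives the stated form. Since $a,b,\pi_k$ are permutations, each variable lies in a bounded number of sets.

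Each variable of $M$ occurs in at most six cubic monomials and $24$ squared differences. The first two parts of $M$ thus contribute at most $1+6\cdot25+31\cdot24\cdot20=15031$ in absolute value to a partial derivative. When $|y_v|\ge7/2$, the third part contributes at least $20000$ in the inward direction. Since $z_v\partial_vF_s=y_v\partial_vM$, this proves \eqref{eq:inward}.

\paragraph{Reduction to constant layers.}
Sign changes preserve norms, so it suffices to study $M$. Write $\|y\|_*=\max_j\|y_j\|$. Let $t_j$ be the mean of $y_j$, let $\bar y_{j,i}=t_j$, and put $u=y-\bar y$.

Up to a constant vector, $\nabla_jQ$ is a sum of at most six entrywise products of two permuted layers. All entries are bounded by $5$, so $\|\nabla Q(y)-\nabla Q(\bar y)\|_*\le60\|u\|_*$.

Choose $j$ with $\|u_j\|=\|u\|_*$. The vector $\nabla_jM(\bar y)$ is constant, and hence orthogonal to $u_j$. By \eqref{eq:gap} and the convexity of $(|t|-1)_+^2$,
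\[
\langle u_j,\nabla_jM(y)\rangle=\langle u_j,\nabla_jM(y)-\nabla_jM(\bar y)\rangle\le60\|u_j\|^2-62E(u_j)\le-2\|u_j\|^2 .
\]
Therefore $\|u\|_*\le\frac12\|\nabla M(y)\|_*$. The last two parts of $M$ act within layers, so $\nabla M$ is $C$-Lipschitz for $\|\cdot\|_*$. It follows that
\begin{equation}\label{eq:mean}
\|\nabla M(\bar y)\|_*\le C\|\nabla M(y)\|_* .
\end{equation}

\paragraph{Constant layers.}
Set $t_0=1$ and $t_{T+1}=0$. By hypothesis $|t_T|<1$. Let $j-1$ be the largest index with $|t_{j-1}|\ge1$. Then $1\le j\le T$ and $|t_j|,|t_{j+1}|<1$. Every entry of $\nabla_jM(\bar y)$ equals
\[
t_{j-1}^2+3t_j^2+2t_jt_{j+1}\ge1-\frac{t_{j+1}^2}3\ge\frac23 .
\]
So $\|\nabla M(\bar y)\|_*\ge\frac23\sqrt m$, and \eqref{eq:mean} completes the proof.\qed

\section{Proof of Proposition~\ref{pr:hide}}
We use the theorem of Lubotzky, Phillips and Sarnak~\cite{lps} in the following case. Let $q\equiv1\pmod4$ be a sufficiently large prime modulo which $13$ is not a square. Then there is a connected $14$-regular bipartite graph on $m=q(q^2-1)$ vertices, with second largest adjacency eigenvalue at most $2\sqrt{13}$ and girth at least $4\log_{13}q-\log_{13}4\ge\log_{13}m$. Every large prime $q\equiv5\pmod{52}$ qualifies. By the prime number theorem for arithmetic progressions, we can arrange $N/2\le m\le N$.

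Split the edges into $14$ perfect matchings, and regard them as involutions $a,b,\pi_1,\dots,\pi_{12}$. The Laplacian of a matching has norm $2$. Deleting $a$ and $b$ therefore leaves a Laplacian spectral gap of at least $14-2\sqrt{13}-4>1$, which gives \eqref{eq:gap}. By the girth bound, every ball of radius $3\rho+4$ induces a tree.

Fix a site $i$ and root this tree at $i$. We construct $\omega\in\{\pm1\}^m$ with $\omega_i=-1$, all of whose parities at sites within distance $\rho$ of $i$ equal $1$. Process these sites $i'$ in order of distance from $i$.
\begin{itemize}
\item Give each child of the form $\pi_k(i')$ the value $\omega_{i'}$. If $\pi_k(i')$ is the parent, the two values already agree, because $\pi_k$ is an involution.
\item At least one of $a(i')$ and $b(i')$ is a child. Choose the values at these children so that $\omega_{i'}\omega_{a(i')}\omega_{b(i')}=1$.
\end{itemize}
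Set all remaining values to $1$.

Multiplying $s$ entrywise by $\omega$ preserves its distribution, leaves $\zeta_i$ unchanged, and flips $s_i$. Thus $Y_i=s_i\zeta_i$ has mean zero. Moreover, $Y_i$ depends only on the signs within distance $\rho+1$ of $i$. Hence $Y_i$ and $Y_{i'}$ are independent when $\operatorname{dist}(i,i')>2\rho+2$.

In a $14$-regular tree, increasing the radius of a ball by one multiplies its size by at least $13$. A ball of radius $2\rho+2$ therefore has at most $13^{-\rho-2}m$ sites. The variance of $\frac1m\sum_iY_i$ is then at most $25\cdot13^{-\rho-2}$. Chebyshev's inequality bounds the probability in question by $100\cdot13^{-\rho-2}\le13^{-\rho}$.\qed

\section{Proof of Theorem~\ref{th:upper}}
\paragraph{Part (a).}
Run DBiNUM with one warm-started lower-level step per round:
\begin{equation}\label{eq:alg}
x_{k+1}=X_{\alpha_k}(x_k),\quad w_{k+1}=W_{\alpha_k}(x_k,w_k),\quad\alpha_{k+1}=\Proj_\A\{\alpha_k+\beta D(x_k;\alpha_k)w_k\}.
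\end{equation}
Single-loop schemes and the tracking argument below are known~\cite{loops,dagreou}. We give the argument to check that no constant depends on $n$. Put $\ell_k=\|\alpha_{k+1}-\alpha_k\|$ and
\[
e_k=\Lambda\|x_k-x^*(\alpha_k)\|+\|w_k-w^*(\alpha_k)\| .
\]
Comparing both $w_{k+1}$ and $w^*(\alpha_k)$ with $W_{\alpha_k}(x_k,w^*(\alpha_k))$, Proposition~\ref{pr:basic} gives
\[
\|w_{k+1}-w^*(\alpha_k)\|\le\theta\|w_k-w^*(\alpha_k)\|+C_1\|x_k-x^*(\alpha_k)\| .
\]
Take $\Lambda=1+2C_1/(1-\theta)$. Since $X_{\alpha_k}$ contracts and $x^*,w^*$ are Lipschitz,
\begin{equation}\label{eq:track}
e_{k+1}\le\frac{1+\theta}2e_k+C\ell_k,\qquad\text{and so}\qquad\sum_{k<K}e_k^2\le C\Big(e_0^2+\sum_{k<K}\ell_k^2\Big).
\end{equation}
Proposition~\ref{pr:basic} also gives $\|D(x_k;\alpha_k)w_k-\nabla\Psi(\alpha_k)\|\le Ce_k$. Smoothness of $\Psi$ and the projection inequality now yield
\[
\Psi(\alpha_{k+1})-\Psi(\alpha_k)\ge(\beta^{-1}-C)\ell_k^2-Ce_k^2 .
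\]
No constant so far depends on $\beta$. Sum over $k$, use \eqref{eq:track}, and fix $\beta\le1$ small enough in terms of $\Gamma$. This bounds $\sum_{k<K}(\ell_k^2+e_k^2)$ by $C(\max\Psi-\Psi(\alpha_0)+e_0^2)$. Since $\|G(\alpha_k)\|\le\|G_\beta(\alpha_k)\|\le\ell_k/\beta+Ce_k$,
\begin{equation}\label{eq:sum}
\sum_{k<K}\|G(\alpha_k)\|^2\le C\big(\max\Psi-\Psi(\alpha_0)+e_0^2\big).
\end{equation}
Start from the midpoints of $I$ and $\A_r$, with $w_0=0$. The right side is then at most $Cn$. Output $\alpha_k$ for a uniform $k<K$ drawn from the shared seed.

\paragraph{Part (b).}
We reduce the right side of \eqref{eq:sum} to $O(n\log n/K)$ in expectation by optimizing inside clusters, a device also used in~\cite{balliu}. Let $R=\lfloor K/10\rfloor$. If $R<6\ln n$, part (a) suffices, so assume otherwise.

If $R\ge n$, the clusters are the connected components, each with an arbitrary center. If $R<n$, we use the partition of Miller, Peng and Xu~\cite{mpx}. Each user $u$ receives an independent exponential shift $\delta_u$ of rate $\lambda=3\ln n/R$, and user $r$ joins the center $u$ that minimizes $\operatorname{dist}(u,r)-\delta_u$. Two given neighbors are separated with probability $O(\lambda)$~\cite[Corollary~4.5]{mpx}. We cap the shifts at $R$ and break ties by index. This changes the partition with probability at most $n^{-2}\le1/R$.

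In both cases every user is within distance $R$ of its center. The number $N_\partial$ of users with a neighbor in another cluster satisfies $\E N_\partial\le Cn\log n/R$. The partition can be computed from public data and the shared seed.

In the first $R$ rounds, each user queries $\tU_r'$ at the midpoints of $R$ equal subintervals of $I$. Integrating the resulting step function gives $\widehat U_r$, which is uniformly within $C/R$ of $\tU_r$ up to an additive constant.

Define $X'_\alpha$ like $X_\alpha$, except that each user replaces the rates outside its cluster by the midpoint of $I$. This is a $\theta$-contraction in $\ell_\infty$. Its fixed point $x'(\alpha)$ is continuous in $\alpha$, and on each cluster it depends only on that cluster's parameters. The two maps differ in at most $N_\partial$ coordinates, by at most $\Gamma$ in each. Since $X_\alpha$ contracts in $\ell_1$,
\[
\|x'(\alpha)-x^*(\alpha)\|_1\le\frac{\Gamma N_\partial}{1-\theta}\qquad\text{for all }\alpha\in\A .
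\]
Up to an additive constant, $\sum_r\widehat U_r(x'_r(\alpha))$ is therefore uniformly within $C(N_\partial+n/R)$ of $\Psi(\alpha)$. This sum separates over clusters. In $2R$ rounds the centers collect the functions $\widehat U_r$, maximize their parts, and return the result $\alpha_0$. Thus $\E[\max\Psi-\Psi(\alpha_0)]\le Cn\log n/R$.

Next run the first two updates of \eqref{eq:alg} for $R$ rounds with $\alpha_0$ fixed, initializing $x$ and $w$ as before. By \eqref{eq:track}, the squared tracking error becomes at most $Cn(\frac{1+\theta}2)^{2R}\le Cn/R$. Finally run \eqref{eq:alg} for $R$ rounds and output a uniformly chosen iterate. By \eqref{eq:sum}, $\E\|G(\widehat\alpha)\|^2\le Cn\log n/R^2$. The total is $5R\le K$ rounds.\qed

\section{Proof of Theorem~\ref{th:small}}
Define $\widehat z$, $K'$ and $T=K'+2$ as in the proof of Theorem~\ref{th:lower}. In each part we build a component with at most $CK$ users. We then take $\lfloor n/(CK)\rfloor$ disjoint copies and pad as before. The quantity $\|G\|^2$ adds over components.

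\paragraph{Part (a).}
Let the sites be $i=(i_1,i_2,i_3)\in\mathbb F_2^3$, and put
\[
a(i)=(i_2,i_1,i_3+1),\qquad b(i)=(i_1+i_2,i_2+1,i_3),\qquad s_i=(-1)^{i_1}.
\]
Let the $\pi_k$ be the four translations by vectors with first coordinate $1$. They form the graph $K_{4,4}$, whose Laplacian gap is $4$, so this is a pattern. Its parities are $\sigma_i=(1,-1,-1,-1,-1)$ at every site.

Apply Proposition~\ref{pr:embed} to $F_s$. Define the \emph{type} of a main user to be its layer. The type of a side user consists of its layer and its position in the list of terms at its anchor. In layers $j\ge2$, the utility depends only on the type. Since $a,b,\pi_k$ are permutations, users of equal type also see the same multiset of links, where a link is described by the types of its users.

Fix the shared seed. Neighbors differ by at most one layer, so induction on $t$ shows that users of equal type in a layer $j\ge t+2$ have equal states after $t$ rounds. The computation of $\widehat z$ is anonymous, and hence $\widehat z_{T,i}$ does not depend on $i$. Thus $\sum_is_i\widehat z_{T,i}=0$. By \eqref{eq:zhat} and Propositions~\ref{pr:chain} and~\ref{pr:embed}, each copy contributes at least $c$ to $\|G(\widehat\alpha)\|^2$.

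\paragraph{Part (b).}
We use a chain with two preferred states $\pm1$ and slowly decreasing weights, which push any transition between the states towards the free end. The potential comes from McMillan's integrable map~\cite{mcmillan}, whose invariant lets us show that a transition cannot come to rest.

Let $\gamma=1/T$, $\lambda_j=(\frac{1-\gamma}{1+\gamma})^j$ and $\bar\lambda_j=(\lambda_{j-1}+\lambda_j)/2$. Then $\bar\lambda_j\in[1/9,1]$ for $1\le j\le T$. On $[-5,5]$ put
\[
g(t)=\frac{58t}{30-t^2},\qquad V(t)=-29\ln(30-t^2)-t^2,
\]
so that $g$ is odd and increasing, and $V'(t)=g(t)-2t$. For a secret bit $z_0\in\{\pm1\}$, define
\[
F(z_1,\dots,z_T)=-\sum_{j=1}^T\Big(\frac{\lambda_{j-1}}2(z_j-z_{j-1})^2+\bar\lambda_jV(z_j)\Big).
\]
With the convention $z_{T+1}=z_T$, we have $\partial_jF=\bar\lambda_jf_j$, where
\[
f_j=(1+\gamma)z_{j-1}+(1-\gamma)z_{j+1}-g(z_j).
\]
Since $g(7/2)>10$, condition \eqref{eq:inward} holds. The identity $(u-v)^2=2u^2+2v^2-(u+v)^2$ shows that $F$ is $d$-admissible for an absolute $d$, with sets $\{j\}$ and $\{j,j+1\}$. Only a term on $\{1\}$ depends on $z_0$.

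We claim that $\|f\|\le\gamma/1000$ implies $z_0z_T>1/2$. By symmetry assume $z_0=1$. Put $\delta_j=z_{j+1}-z_{j-1}$ and $J(u,v)=30(u^2+v^2)-58uv-u^2v^2$. Expanding, and using $5\le30-z_j^2\le30$,
\[
J(z_j,z_{j+1})-J(z_{j-1},z_j)=(30-z_j^2)\,\delta_j(f_j+\gamma\delta_j)\ge\frac{5\gamma}2\delta_j^2-\frac{15}\gamma f_j^2 .
\]
The left sides sum to $J(z_T,z_T)-J(1,z_1)=-(z_T^2-1)^2-29(z_1-1)^2\le0$. Hence $\|\delta\|\le\sqrt6\,\|f\|/\gamma\le0.003$, and
\[
g(z_j)=2z_{j-1}+(1-\gamma)\delta_j-f_j\ge2z_{j-1}-0.004 .
\]
Since $g(1/2)<0.98$, the inequality $z_{j-1}>1/2$ implies $z_j>1/2$. The claim follows by induction.

Now apply Proposition~\ref{pr:embed} and choose $z_0$ uniformly. The only user in the component whose utility depends on $z_0$ is at distance $T>K'$ from the main user $T$. So $z_0\widehat z_T\le0$ with probability at least $1/2$. On that event, \eqref{eq:zhat} gives $z_0z_T(\widehat\alpha)\le1/2$, and the claim gives $\|\nabla F(z(\widehat\alpha))\|\ge1/(9000T)$. Each copy therefore contributes at least $c/K^2$ to $\E\|G(\widehat\alpha)\|^2$. Summing over the copies, and fixing the secret bits by averaging, completes the proof.\qed

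\end{document}
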